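# Analytic centers show that the CPLD condition implies quasinormality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Martínez and Schuverdt proved that, for finitely many continuously differentiable equality and inequality constraints on $\mathbb R^n$, the Constant Positive Linear Dependence (CPLD) condition implies quasinormality. Their argument uses the Inverse Function Theorem to express one constraint as a function of others. This note gives a short elementary proof of the same theorem. The product of the violated constraints and a quadratic cutoff is maximized in a small ball, and the vanishing of the gradient at the maximizer leads to a contradiction with CPLD. No inverse function, implicit function, constant rank or multiplier theorem is needed.

**Key words:** Nonlinear Programming, Constraint Qualifications, CPLD condition, Quasinormality, Analytic center.

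## 1 Introduction

Constraint qualifications are the hypotheses on the constraints under which local minimizers possess Lagrange multipliers. Two of them are compared here. Quasinormality, due to Hestenes [1] (see also [2]), restricts the *signs* that the constraint functions can take near a feasible point. The CPLD condition, due to Qi and Wei [3], restricts their *gradients* near that point.

Qi and Wei asked whether CPLD is a constraint qualification. Andreani, Martínez and Schuverdt [4] answered by proving that it implies quasinormality. The difficulty is to pass from gradients to signs. In [4] one constraint is singled out, and Carathéodory's lemma expresses its gradient through independent gradients of other constraints. Those constraints are completed to a coordinate system by the Inverse Function Theorem. Two calculus lemmas then show that the first constraint is locally a function of the selected ones, and its sign is read from the partial derivatives of that function.

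Later work developed the subject in several directions. That CPLD is a constraint qualification can also be proved by taking limits in approximate KKT conditions [5, 6]. That route does not give quasinormality, since it also works under conditions that do not imply it (see Section 4). A relaxed form of quasinormality, suited to weaker rank conditions, is studied in [7]. A recent estimate relating constraint values to gradients under a rank hypothesis [8, Lemma 3.5] rests on the Constant Rank Theorem. I know of no earlier proof of the theorem of [4] that dispenses with theorems of this kind.

The proof below constructs no coordinates and no functional relation. If quasinormality fails at $x$, certain constraints are violated simultaneously at points arbitrarily close to $x$. Among such points in a small ball around $x$, take an analytic center $z$. Then $z-x$ is a positive combination of the (signed) gradients of those constraints at $z$. It is also asymptotically orthogonal to each of them. CPLD does not allow both things to happen.

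The two tools are classical. Maximizing a product of constraint functions goes back to Huard's method of centers [9], and the name "analytic center" to Sonnevend [10]. Applying Carathéodory's lemma, normalizing the coefficients and taking limits is the usual way of exploiting CPLD [3, 5]. What is contributed here is the observation that analytic centers turn the sign condition in quasinormality into a gradient identity to which that usual argument applies.

Section 2 fixes the terminology, and Section 3 contains the complete proof. Section 4, which is not needed for the proof, relates the argument to cone continuity. Section 5 closes with a comparison and a remark on smoothness.

## 2 Definitions

Throughout, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$, and $\|\cdot\|$ is the Euclidean norm. Put

$$X=\{x\in\mathbb R^n \mid h(x)=0,\ g(x)\le 0\},\qquad I(x)=\{j \mid g_j(x)=0\}.$$

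Families of vectors are indexed, so a family containing a repeated vector is linearly dependent.

An *abnormal multiplier* at $x\in X$ is a nonzero pair $(\lambda,\mu)$, with $\lambda\in\mathbb R^m$ and $\mu_j\ge0$ for $j\in I(x)$, such that

$$\sum_{i=1}^m\lambda_i\nabla h_i(x)+\sum_{j\in I(x)}\mu_j\nabla g_j(x)=0.$$

The *CPLD condition* holds at $x$ if, for every abnormal multiplier $(\lambda,\mu)$ at $x$, the family formed by

$$\nabla h_i(y)\quad(\lambda_i\ne0)\qquad\text{and}\qquad\nabla g_j(y)\quad(\mu_j>0)$$

is linearly dependent at every $y\in\mathbb R^n$ close enough to $x$.

An abnormal multiplier $(\lambda,\mu)$ at $x$ has the *sequential B-property* if some sequence $y_k\to x$ in $\mathbb R^n$ satisfies, for every $k$,

$$\lambda_ih_i(y_k)>0\ \text{ whenever }\lambda_i\neq0,\qquad \mu_jg_j(y_k)>0\ \text{ whenever }\mu_j>0.$$

The point $x$ is *quasinormal* if no abnormal multiplier at $x$ has the sequential B-property.

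These are the conditions of [4]. The points called MF-regular there are those with no abnormal multiplier, and they satisfy both CPLD and quasinormality vacuously.

## 3 Main results

Two short lemmas precede the theorem. The first produces the analytic center. The second is Carathéodory's lemma for cones, included with its standard proof.

**Lemma 1.** *Let $f_1,\dots,f_q:\mathbb R^n\to\mathbb R$ be differentiable, and let $B$ be the open ball with center $x$ and radius $r$. Suppose that all the $f_i$ are positive at some common point of $B$. Then there is $z\in B$ such that all $f_i(z)$ are positive and $z-x$ is a combination of $\nabla f_1(z),\dots,\nabla f_q(z)$ with positive coefficients.*

*Proof.* Let $z$ maximize

$$P(y)=\bigl(r^2-\|y-x\|^2\bigr)\,f_1(y)\cdots f_q(y)$$

on the compact set where all $q+1$ factors are nonnegative. By hypothesis $P(z)>0$. Hence every factor is positive at $z$, and $z$ is an interior point of that set. Therefore $\nabla\log P(z)=0$, that is,

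$$\frac{2(z-x)}{r^2-\|z-x\|^2}=\sum_{i=1}^q\frac{\nabla f_i(z)}{f_i(z)}.\qquad\square$$

**Lemma 2.** *If $v\ne0$ is a nonnegative combination of $v_1,\dots,v_q\in\mathbb R^n$, then it is a positive combination of a nonempty, linearly independent subfamily.*

*Proof.* Write $v=\sum_{i\in J}a_iv_i$ with all $a_i>0$ and $J$ as small as possible. Since $v\neq0$, $J$ is nonempty. If the subfamily were dependent, we would have $\sum_{i\in J}c_iv_i=0$ with some $c_i>0$. Let $s=\min\{a_i/c_i\mid c_i>0\}$. The coefficients $a_i-sc_i$ are nonnegative, they still represent $v$, and one of them is zero. This contradicts the choice of $J$. $\square$

**Theorem 1** (Andreani, Martínez and Schuverdt). *Let $h,g$ be continuously differentiable. If the CPLD condition holds at $x\in X$, then $x$ is quasinormal.*

*Proof.* Suppose that an abnormal multiplier $(\lambda,\mu)$ at $x$ has the sequential B-property. List the functions $\lambda_ih_i$ $(\lambda_i\ne0)$ and $\mu_jg_j$ $(\mu_j>0)$ as $f_1,\dots,f_q$. Then $q\ge1$,

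$$f_1(x)=\dots=f_q(x)=0,\qquad\sum_{i=1}^q\nabla f_i(x)=0,\tag{1}$$

and every ball centered at $x$ contains a point where all the $f_i$ are positive.

Let $z_k$ be the point given by Lemma 1 for $r=1/k$. Then $z_k\to x$, and $z_k\ne x$ because $f_i(z_k)>0$. Put $d_k=(z_k-x)/\|z_k-x\|$. Applying Lemma 2 to $d_k$ and dividing by the sum of the coefficients, we get

$$t_kd_k=\sum_{i\in J_k}\alpha_i^k\,\nabla f_i(z_k),\qquad t_k>0,\quad\alpha_i^k>0,\quad\sum_{i\in J_k}\alpha_i^k=1,\tag{2}$$

where the family $\{\nabla f_i(z_k)\}_{i\in J_k}$ is linearly independent. After passing to a subsequence, $J_k=J$ is constant, $\alpha^k\to\alpha$ and $d_k\to d$.

Since $f_i$ is differentiable at $x$ and $f_i(x)=0$,

$$\nabla f_i(x)^Td=\lim_{k\to\infty}\frac{f_i(z_k)}{\|z_k-x\|}\ge0,\qquad i=1,\dots,q.$$

By (1) these $q$ numbers add up to zero. Thus

$$\nabla f_i(x)^Td=0,\qquad i=1,\dots,q.\tag{3}$$

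Take the inner product of (2) with the unit vector $d_k$. By (3) and the continuity of the gradients,

$$t_k=\sum_{i\in J}\alpha_i^k\,\nabla f_i(z_k)^Td_k\longrightarrow0.$$

So the limit of (2) is

$$\sum_{i\in J}\alpha_i\nabla f_i(x)=0,\qquad\alpha_i\ge0,\quad\sum_{i\in J}\alpha_i=1.\tag{4}$$

Each $f_i$ is a nonzero multiple of its own equality constraint or a positive multiple of its own active inequality constraint. Hence (4) defines an abnormal multiplier at $x$, whose nonzero entries correspond to the indices $i\in J$ with $\alpha_i>0$. By CPLD, the gradients $\nabla f_i(z_k)$ with these indices are linearly dependent for large $k$. This contradicts the linear independence of $\{\nabla f_i(z_k)\}_{i\in J}$. $\square$

## 4 Relations with other constraint qualifications

A quasinormal local minimizer of a $C^1$ function on $X$ satisfies the KKT conditions [1, 2]. So, exactly as in [4], Theorem 1 shows that CPLD is a constraint qualification.

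The proof can also be read in terms of the *cone-continuity property* (CCP) of [6]. Given $x\in X$, let $K(y)$ be the convex cone generated by $\pm\nabla h_i(y)$, $i=1,\dots,m$, and $\nabla g_j(y)$, $j\in I(x)$. CCP holds at $x$ if the conditions $y_k\to x$, $v_k\in K(y_k)$ and $v_k\to v$ imply $v\in K(x)$.

**Proposition 1.** *Let $(\lambda,\mu)$ be an abnormal multiplier at $x\in X$, and form $f_1,\dots,f_q$ from it as in the proof of Theorem 1. If the system $f_1\le0,\dots,f_q\le0$ satisfies CCP at $x$, then $(\lambda,\mu)$ does not have the sequential B-property.*

*Proof.* Suppose that it does. Construct $z_k$, $d_k$ and $d$ and derive (3) as before; these steps do not use CPLD. Each $d_k$ lies in the cone generated by the $\nabla f_i(z_k)$. By CCP, $d$ lies in the cone generated by the $\nabla f_i(x)$. Now (3) gives $d^Td=0$, although $\|d\|=1$. $\square$

The hypothesis has to be placed on the subsystem selected by the multiplier. It is known that CCP for the whole system is insufficient [6], and one variable is enough to see this.

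**Counterexample 1.** *CCP for the whole system does not imply quasinormality.*

Let $n=1$, $m=2$, $p=0$, $h_1(y)=y$, $h_2(y)=y^2$ and $x=0$. Then $K(y)=\mathbb R$ for every $y$, so CCP holds. On the other hand, $\lambda=(0,1)$ is an abnormal multiplier, and the points $y_k=1/k$ show that it has the sequential B-property.

## 5 Conclusions

The implication from CPLD to quasinormality needs only compactness, the vanishing of the gradient at an interior maximizer, and Carathéodory's lemma. The single maximization in Lemma 1 takes the place of the Inverse Function Theorem and the two lemmas on functional dependence in [4]. No constraint is singled out, so there are no separate cases for the signs of the multipliers or for a vanishing gradient.

The argument also uses slightly less smoothness than was assumed. Lemma 1 involves the functions only on a small closed ball, and continuity of the gradients is invoked only along $z_k\to x$. Theorem 1 therefore holds, with the same proof, when $h$ and $g$ are differentiable in a neighborhood of $x$ and their derivatives are continuous at the point $x$.
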